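# A proof by separation of the solvability of general nonlinear variational-like inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two theorems of Liu, Sun, Shim, and Kang on the unique solvability of variational-like inequalities in reflexive Banach spaces, under their continuity, Lipschitz, monotonicity, and diagonal concavity assumptions. It uses only the separation of convex sets and the weak compactness of bounded closed convex sets, and needs no minimax inequality, KKM lemma, or fixed point theorem.

## 1. Introduction

Variational-like inequalities are usually solved with tools as strong as Brouwer's fixed point theorem. Liu, Sun, Shim, and Kang [9], extending work of Ding [4] and Yao [16], based their two existence and uniqueness theorems on the minimax inequality of Ding and Tan [5]. Later work on related problems, such as [8], uses the KKM technique. For ordinary variational inequalities there are elementary methods, due to Minty [11] and to Granas and Lassonde [6]; see also Ben-El-Mechaiekh [1]. These methods work with convex functions and sets, whereas the hypotheses of [9] do not make the inequality convex in the test variable.

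In this paper, we show that the hypotheses of [9] nevertheless provide a supporting linear functional at every point. This takes one estimate along a segment and one separation of convex sets. A second separation and the classical argument of Minty and Browder then give the solution. The proof yields both theorems of [9] in full and dispenses with their interior point assumption. It also avoids a weak lower semicontinuity assertion used in [9], which does not follow from the hypotheses made there.

## 2. Preliminaries

Throughout, $B$ is a real reflexive Banach space with dual $B^*$, and $D\subset B$ is nonempty, closed, and convex. Continuity and semicontinuity refer to the norm topologies unless we say otherwise. The data are mappings $T,A:D\to B^*$, $N:B^*\times B^*\to B^*$, and $\eta:D\times D\to B$, an element $z^*\in B^*$, a functional $f:D\to(-\infty,+\infty]$, and a bilinear form $a$ on $B$ such that

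$$a(v,v)\ge c\|v\|^2,\qquad a(u,v)\le d\|u\|\|v\|,\qquad \forall u,v\in B, \tag{2.1}$$

where $c,d\ge0$. In [9] the form is coercive, that is, $c>0$.

Write $Fu=N(Tu,Au)-z^*$. The problem is to find $u\in D$ satisfying

$$\langle Fu,\eta(v,u)\rangle+a(u,v-u)\ge f(u)-f(v),\qquad\forall v\in D. \tag{2.2}$$

The choice $N(x,y)=x-y$, $a=0$ gives the problem of Yao [16] and, when also $z^*=0$, that of Ding [4]. We keep the terminology of [9].

**Definition 2.1.** Let $\alpha,\beta,\gamma,\delta>0$. Each inequality below is required for all $u,v\in D$ and $w,x,y\in B^*$.

1. $N$ is *$\eta$-strongly monotone* with constant $\alpha$ with respect to $T$ in the first argument if
$$\langle N(Tu,w)-N(Tv,w),\eta(u,v)\rangle\ge\alpha\|u-v\|^2.$$
It is *$\eta$-relaxed monotone* with constant $\alpha$ if this holds with $-\alpha$ in place of $\alpha$.
2. $N$ is *$\eta$-monotone* with respect to $A$ in the second argument if
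$$\langle N(w,Au)-N(w,Av),\eta(u,v)\rangle\ge0.$$
3. *Lipschitz continuity* of $\eta$, of $A$, and of $N$ in the second argument, with constants $\delta$, $\gamma$, and $\beta$, means respectively
$$\|\eta(u,v)\|\le\delta\|u-v\|,\qquad \|Au-Av\|\le\gamma\|u-v\|,\qquad \|N(w,x)-N(w,y)\|\le\beta\|x-y\|.$$

**Definition 2.2** (cf. [9, 17]). $N$ and $\eta$ have the *0-diagonally concave relation* with respect to $z^*$ if
$$\sum_i\lambda_i\langle Fw,\eta(w,x_i)\rangle\le0$$
whenever $w=\sum_i\lambda_ix_i$ is a finite convex combination of points $x_i\in D$.

We use two textbook facts. The first is that bounded closed convex subsets of $B$ are weakly compact. The second is the separation theorem, in the following form.

**Lemma 2.3.** *Let $U$ and $V$ be disjoint nonempty convex subsets of a real normed space, where $V$ is open and $tV=V$ for all $t>0$. Then some continuous linear functional $\ell$ satisfies $\ell\le0$ on $U$ and $\ell>0$ on $V$.*

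*Proof.* The separation theorem [13, Theorem 3.4(a)] gives $\ell\neq0$ and $\sigma\in\mathbb R$ with $\ell(x)\le\sigma<\ell(y)$ for $x\in U$, $y\in V$. Replace $y$ by $ty$. Letting $t\to0$ gives $\sigma\le0$, and letting $t\to\infty$ gives $\ell\ge0$ on $V$. The latter inequality is strict because $V$ is open. $\square$

## 3. Existence and uniqueness theorems

**Theorem 3.1.** *In the setting of Section 2, suppose that*

* (i) *$f$ is proper, convex, and lower semicontinuous;*
* (ii) *$\eta$ is Lipschitz continuous with constant $\delta$, each $\eta(\cdot,v)$ is continuous, and $\eta(u,v)=-\eta(v,u)$ for all $u,v\in D$;*
* (iii) *$T$, $A$, and $N$ are continuous, and $N$ and $\eta$ have the 0-diagonally concave relation with respect to $z^*$;*
* (iv) *$N$ is $\eta$-strongly monotone with constant $\alpha$ with respect to $T$ in the first argument, and $\eta$-monotone with respect to $A$ in the second.*

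*Then (2.2) has exactly one solution.*

*Proof.* Put $m=\alpha+c>0$ and
$$g(u,v)=\langle Fu,\eta(v,u)\rangle+a(u,v-u),\qquad k(u)=\delta\|Fu\|+d\|u\|.$$
By (ii) and (iii), the functions $g(\cdot,v)$ and $k$ are continuous, and

$$g(u,v)\le k(u)\|u-v\|,\qquad\quad \sum_i\lambda_i\,g(w,x_i)\ge0 \tag{3.1}$$

for all $u,v\in D$ and all convex combinations $w=\sum_i\lambda_ix_i$ of points of $D$. Applying (iv) to the two terms of

$$Fu-Fv=[N(Tu,Au)-N(Tv,Au)]+[N(Tv,Au)-N(Tv,Av)], \tag{3.2}$$

we also obtain

$$g(u,v)+g(v,u)=-\langle Fu-Fv,\eta(u,v)\rangle-a(u-v,u-v)\le-m\|u-v\|^2. \tag{3.3}$$

Let $C$ be the nonempty convex set on which $f$ is finite. The solutions of (2.2) are the points $u\in C$ such that $g(u,x)\ge f(u)-f(x)$ for all $x\in C$.

*Step 1: a linear minorant.* We show that for each $v\in D$ there is $p_v\in B^*$ with

$$\langle p_v,x-v\rangle\le g(v,x),\qquad\forall x\in D. \tag{3.4}$$

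Let $y=\sum_i\lambda_ix_i$ be a convex combination of points of $D$, and let $w=(1-t)v+ty$ with $0<t<1$. Then $w$ is a convex combination of $v$ and the $x_i$, so (3.1) gives
$$0\le\frac{1-t}{t}\,g(w,v)+\sum_i\lambda_i\,g(w,x_i)\le k(w)\|y-v\|+\sum_i\lambda_i\,g(w,x_i).$$
Letting $t\to0$, we get

$$\sum_i\lambda_i\,g(v,x_i)\ge-k(v)\|y-v\|. \tag{3.5}$$

This says that, in $B\times\mathbb R$, the convex hull $U$ of $\{(x-v,\,g(v,x)):x\in D\}$ misses the open convex cone $V=\{(z,s):s<-k(v)\|z\|\}$. Take $\ell$ from Lemma 2.3. Since $(0,-1)\in V$, we may scale $\ell$ so that $\ell(z,s)=\langle p_v,z\rangle-s$ with $p_v\in B^*$. Now $\ell\le0$ on $U$ gives (3.4).

*Step 2: a common point.* For $v\in C$ and $x\in D$, set
$$h(v,x)=\langle p_v,x-v\rangle+f(x)-f(v),\qquad H(v,x)=h(v,x)+\frac m2\|x-v\|^2.$$
Both functions are convex and lower semicontinuous in $x$. By (3.3) and (3.4),

$$H(v,x)+H(x,v)\le0,\qquad\forall v,x\in C. \tag{3.6}$$

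The set $M(v)=\{x\in D:H(v,x)\le0\}$ is closed, convex, and contained in $C$. It is also bounded. Indeed, choose $r>0$ such that $f(x)\ge f(v)-1$ for $x\in D$ with $\|x-v\|\le r$. For $\|x-v\|\ge r$, convexity gives $f(x)-f(v)\ge-\|x-v\|/r$, so such an $x$ can lie in $M(v)$ only if $\frac m2\|x-v\|\le\|p_v\|+1/r$. Hence $M(v)$ is weakly compact.

Given $v_1,\dots,v_n\in C$, consider the matrix $H_{ij}=H(v_i,v_j)$. By (3.6), $\sum_{i,j}\lambda_i\lambda_jH_{ij}\le0$ for all convex weights $\lambda_i$. The convex hull of the rows therefore misses the cone $(0,\infty)^n$. Lemma 2.3 in $\mathbb R^n$ gives, after scaling, numbers $\mu_j\ge0$ with $\sum_j\mu_j=1$ and $\sum_j\mu_jH_{ij}\le0$ for every $i$. By convexity of $H(v_i,\cdot)$, the point $\sum_j\mu_jv_j$ lies in every $M(v_i)$.

Thus the weakly compact sets $M(v)$, $v\in C$, have the finite intersection property, and so they have a common point $\hat u\in C$.

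*Step 3: $\hat u$ is the only solution.* Let $x\in C$ and $v=(1-t)\hat u+tx$ with $0<t<1$. Since $\hat u\in M(v)$, we have $h(v,\hat u)\le0$. By convexity and (3.4),
$$0=h(v,v)\le(1-t)\,h(v,\hat u)+t\,h(v,x)\le t\,[\,g(v,x)+f(x)-f(v)\,].$$
Divide by $t$ and let $t\to0$. As $g(\cdot,x)$ is continuous and $f$ is lower semicontinuous, $g(\hat u,x)\ge f(\hat u)-f(x)$. So $\hat u$ solves (2.2).

If $u$ is any solution, then adding the inequalities for $u$ and $\hat u$ gives $g(u,\hat u)+g(\hat u,u)\ge0$. By (3.3), $u=\hat u$. $\square$

**Theorem 3.2.** *In the setting of Section 2, assume (i)–(iii) of Theorem 3.1. Suppose that $A$ is Lipschitz continuous with constant $\gamma$, and that $N$ is $\eta$-relaxed monotone with constant $\alpha$ with respect to $T$ in the first argument and Lipschitz continuous with constant $\beta$ in the second. If $c>\alpha+\beta\gamma\delta$, then (2.2) has exactly one solution.*

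*Proof.* Now (3.2) gives $\langle Fu-Fv,\eta(u,v)\rangle\ge-(\alpha+\beta\gamma\delta)\|u-v\|^2$. Hence (3.3) holds with $m=c-\alpha-\beta\gamma\delta>0$. Hypothesis (iv) was used only to obtain (3.3), so the preceding proof applies. $\square$

**Remark 3.3.** Theorems 3.1 and 3.2 contain [9, Theorems 3.1 and 3.2], without the assumption $\operatorname{int}(\operatorname{dom}f)\cap D\ne\emptyset$. Theorem 3.1 also allows $c=0$, and in particular $a=0$. This enlarges the class of spaces covered, because for $c>0$ the expression $a(v,v)^{1/2}$ is an equivalent Hilbert norm on $B$.

**Remark 3.4.** Steps 2 and 3 are classical in substance. Step 2 is a version of Minty's intersection theorem [11] (see also [6]), and its matrix argument is Ville's theorem of the alternative [15]. Step 3 is the device of Minty [12] and Browder [3], as used for bifunctions by Blum and Oettli [2]. The passage from (3.5) to (3.4) is a case of the Mazur–Orlicz theorem [10], and functionals satisfying (3.4) form the diagonal subdifferential studied, for example, by Iusem [7].

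Our contribution is the estimate (3.5), which we have not seen elsewhere. It allows these classical arguments to be used under diagonal concavity, where $g(u,\cdot)$ need not be convex. For an example, take $B=\mathbb R$, $D=[1,2]$, $Tu=u$, $A=0$, $N(x,y)=x$, $f=0$, $z^*=0$, $a(u,v)=uv$, and
$$\eta(v,u)=\big(\max\{u,v\}-(u-v)^2\big)(v-u).$$
The first factor is symmetric and lies between $u$ and $v$. Hence $\eta(v,u)\ge u(v-u)$, and (i)–(iv) hold with $\alpha=1$ and $\delta=2$. But $g(1,1+s)=2s+s^2-s^3$ is not convex on $[0,1]$.

**Remark 3.5.** To apply the minimax inequality, the proof in [9] asserts that $u\mapsto-g(u,v)+f(u)-f(v)$ is weakly lower semicontinuous. Steck [14] showed that this kind of semicontinuity can fail for continuous monotone operators. It can also fail under the hypotheses of [9, Theorem 3.1].

Take $B=D=\ell^2$ with its standard basis $(e_n)$, and let $\eta(u,v)=u-v$, $N(x,y)=x+y$, $f=0$, and $z^*=0$. Let $a$ be the inner product, $T$ the identity, and $A$ the metric projection onto the closed unit ball. All those hypotheses hold, and $-g(u,v)=\langle2u+Au,u-v\rangle$. The points $e_1+e_n$ converge weakly to $e_1$, but for $v=-10e_1$ and $n\ge2$,
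$$-g(e_1+e_n,v)=24+6\sqrt2<33=-g(e_1,v).$$
In our proof the weak topology is applied only to the closed convex sets $M(v)$, so this difficulty does not arise.
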